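\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\m{{\bf m}}
\def\F{{\cal F}}
\def\GG{{\cal G}}
\def\HH{{\cal H}}
\def\LL{{\cal L}}
\def\OO{{\cal O}}
\def\CC{{\cal C}}
\def\NN{{\cal N}}
\def\e{\varepsilon}
\def\w{\widehat}
\def\ww{\widetilde}
\def\tr{{\rm tr\,}}
\def\dist{{\rm dist\,}}
\title{Stochastic HJB equations with uniformly elliptic controlled diffusion and measurable costs: second derivatives without Cordes conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study optimal control of a diffusion whose coefficients are adapted to an observed filtration that is independent of the driving Brownian motion and has no prescribed dynamics. The state domain is $\R^n$ or a bounded $C^2$ domain, the control set is compact, and the data are bounded and continuous in the control. The controlled diffusion matrix is uniformly elliptic and Lipschitz in the state. The drift and the running cost are only measurable in the state.

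We prove that the value function solves the backward stochastic Hamilton--Jacobi--Bellman equation almost everywhere. Its Hessian is in $L_p$ for some $p>2$, and the positive part of the Hessian is in $L_q$ for every finite $q$. These bounds hold up to the boundary of a bounded domain, and uniformly over unit balls in $\R^n$. The equation has only one solution with this regularity that is Lipschitz in the state, bounded, and zero on the boundary. The optimal cost is attained by a weak solution of the closed-loop equation with a non-randomised feedback. This removes the Cordes-type hypothesis and the convexity of the control set from a theorem of Dokuchaev.
\end{abstract}

\section*{Introduction}
When the coefficients of a controlled diffusion are random, dynamic programming leads to a backward stochastic partial differential equation. Peng (1992) introduced this stochastic Hamilton--Jacobi--Bellman (HJB) equation and solved it for a class of problems with uncontrolled diffusion. In that case the equation is semilinear and has a regularity theory; see Du and Tang (2012) and Li, Tang and Ye (2026).

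If the control enters the diffusion, the equation is fully nonlinear, and it has been treated mainly through generalised solutions. Qiu (2017) constructed weak solutions involving random measures, with a gradient estimate in the partially non-Markovian case. Qiu (2018, 2026) developed a theory of viscosity solutions, and the later paper proves uniqueness for random controlled diffusion coefficients. These works allow degeneracy and dependence of the data on the driving Brownian motion, which we do not. On the other hand, they need costs that are continuous in the state, and they do not provide the second derivatives from which an optimal feedback is computed.

Dokuchaev (2019) considered coefficients driven by an observed process $Z$ that is independent of the Brownian motion and otherwise unspecified. He derived an HJB equation, written with a conditional expectation, in which the law of $Z$ does not appear explicitly. His main theorem gives a solution with square integrable second derivatives and an optimal feedback, for a bounded measurable running cost and a convex control set. Its principal hypothesis is that the linear equation of \emph{every} measurable feedback satisfies a $W^2_2$ estimate. This is verified there under conditions of Cordes type, which limit the size of the controlled part of the diffusion.

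We show that this hypothesis can be dropped. It suffices that the diffusion matrix is bounded, uniformly elliptic and Lipschitz in the state, with any ellipticity ratio. The running cost remains bounded and measurable, the drift may now be so too, and the compact control set need not be convex. We obtain second derivatives in $L_p$ with $p>2$, one-sided bounds in every $L_q$, uniqueness in this class, and optimality among all non-anticipating controls. The estimates hold up to the boundary of a bounded $C^2$ domain and are uniformly local in $\R^n$. Their constants do not depend on the filtration, which may have jumps.

With measurable costs the value function is not semiconcave (Remark \ref{remInf}), so the usual upper bound on the Hessian is unavailable. We replace it with an $L_q$ bound, proved by studying the gap between the solution and a one-dimensional envelope. The gap and its sup-convolutions are convex functionals of the solution. Jensen's inequality therefore disposes of the martingale part of the equation, whatever the filtration is. Once the positive part of the Hessian is controlled, an inequality of Cordes type holds along the solution, and it controls the whole Hessian.

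Several ingredients are adapted from the deterministic theory. Measure estimates for Hessians and their use in $L_p$ theory go back to Lin (1986) and Caffarelli (1989). Sliding paraboloids are used in Savin (2007), and the device of doubling their opening in place of a covering argument is due to Mooney (2019); see Sen (2026) for a parabolic version. Differential inequalities for envelopes of solutions appear in Alvarez, Lasry and Lions (1997). Our first order estimates use the two-point method of Ishii and Lions (1990) and Krylov's quotient of the solution by the distance to the boundary; see Krylov (1987). The passage from the exponent $2$ to nearby exponents follows Campanato (1967).

Section \ref{SecSet} sets up the control problem, and Section \ref{SecB} collects definitions and known results. The theorems are stated in Section \ref{SecM} and proved in Section \ref{SecP}. Section \ref{SecD} lists some remaining questions.

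\section{Stochastic control problem}\label{SecSet}
Let $T>0$, and let $D$ be either $\R^n$ or a bounded domain with $C^2$ boundary. Let $(\Omega,\F,\P)$ be a complete probability space with a filtration $\{\F_t\}$ that satisfies the usual conditions and is such that $L_2(\Omega,\F_T,\P)$ is separable. The main example is the augmented filtration of a right continuous process $Z$ with left limits.

Let $\Delta$ be a compact metric space. The data are a symmetric $n\times n$ matrix $b$, a vector $f$ and a scalar $\varphi$. They are functions of $(x,v,t,\omega)\in\R^n\times\Delta\times[0,T]\times\Omega$, and we usually omit $\omega$. A function of $(x,t,\omega)$ is called \emph{progressive} if it is measurable for the product of the Borel and the progressive $\sigma$-algebras.

\begin{condition}\label{cond}
The functions $b,f,\varphi$ are continuous in $v$ and progressive for each $v$. There is $\Lambda\ge1$ such that, for all values of the arguments,
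\begin{equation}\label{bounds}
\Lambda^{-1}I\le b\le\Lambda I,\qquad |f|\le\Lambda,
\end{equation}
and
\[
|\varphi|\le\Lambda,\qquad |b(x,v,t)-b(x',v,t)|\le\Lambda|x-x'|.
\]
\end{condition}

We extend the data by averaging to the set $\Delta_R$ of probability measures on $\Delta$. For $s\in[0,T)$, the state equation is
\begin{equation}\label{Ito}
dy(t)=f(y(t),u(t),t)\,dt+\bigl(2b(y(t),u(t),t)\bigr)^{1/2}dw(t),\qquad y(s)=a\in D.
\end{equation}

\subsubsection*{Admissible controls}
We use the weak formulation. Consider an extension of the probability space with a filtration $\GG_t\supset\F_t$, $t\in[s,T]$, such that
\begin{equation}\label{nonant}
\E\{\xi|\GG_t\}=\E\{\xi|\F_t\}\quad\hbox{for all bounded $\F_T$-measurable }\xi.
\end{equation}
Let $w$ be a Wiener process with respect to $\bar\GG_t=\GG_t\vee\F_T$. Thus the controller cannot foresee the random inputs, and these inputs are independent of the increments of $w$.

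An \emph{admissible process} is a continuous $\GG_t$-adapted process with $y(s)=a\in D$ and
\[
dy=\ww f\,dt+(2\ww b)^{1/2}dw,
\]
where $\ww b,\ww f$ are $\GG_t$-progressively measurable and satisfy (\ref{bounds}). An \emph{admissible system} $(y,u)$ consists of a $\GG_t$-progressively measurable process $u$ with values in $\Delta_R$ and an admissible process $y$ that solves (\ref{Ito}). The problem is to minimise
\[
F(y,u)=\E\Bigl\{\int_s^{\tau}\varphi(y(t),u(t),t)\,dt\Bigm|\GG_s\Bigr\},\qquad
\tau=T\wedge\inf\{t\ge s:\ y(t)\notin D\}.
\]
We denote by $U_0$ the set of progressive functions $\R^n\times[0,T]\times\Omega\to\Delta$. These are the non-randomised feedbacks.

\section{Some background definitions and results}\label{SecB}
The symbols $\nabla$ and $\nabla^2$ denote the gradient and the Hessian in $x$. For symmetric matrices, $b:M=\tr(bM)$, and $M^+$ is the positive part of $M$. Put
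\[
A^vW=b(x,v,t):\nabla^2W+f(x,v,t)\cdot\nabla W,
\]
\[
H[W]=\min_{v\in\Delta}\bigl(A^vW+\varphi(x,v,t)\bigr),\qquad
H_0[W]=\min_{v\in\Delta}b(x,v,t):\nabla^2W.
\]
Let $B_r(x)$ be the open ball, and $B_r=B_r(0)$. Let $\m=dx\,dt\,d\P$, and let $\|\cdot\|_{p,G}$ be the norm of $L_p(G\times(0,T)\times\Omega,\m)$.

If $D$ is bounded, we fix $\varrho\in C^2(\R^n)$ such that $0<\varrho\le1$ in $D$ and $\varrho=\dist(\cdot,\partial D)$ at the points of $\bar D$ near $\partial D$. We then put $D_\theta=\{x\in D:\varrho(x)>\theta\}$. If $D=\R^n$, we put $\varrho\equiv1$ and $D_\theta=B_{1/\theta}$. In both cases $D_\theta\uparrow D$ as $\theta\downarrow0$.

\subsubsection*{Solutions of the HJB equation}
Progressive functions $V,h$ on $D\times[0,T]\times\Omega$ form a \emph{pair} if:
\begin{itemize}
\item $|V|\le C\varrho$ and $|\nabla V|\le C$ for a non-random constant $C$;
\item $\|\nabla^2V\|_{2,D_\theta}+\|h\|_{2,D_\theta}<\infty$ for all $\theta>0$;
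\item $V(\cdot,t)=\E\{\int_t^Th(\cdot,r)\,dr\,|\,\F_t\}$ a.s.\ in $L_2(D_\theta)$, for all $t$ and $\theta$.
\end{itemize}
We call $V$ a \emph{solution} of the HJB equation
\begin{equation}\label{HJB}
V(x,t)=\E\Bigl\{\int_t^T\min_{v\in\Delta}\bigl[A^vV(x,r)+\varphi(x,v,r)\bigr]dr\Bigm|\F_t\Bigr\},\qquad V|_{x\in\partial D}=0,
\end{equation}
if $(V,H[V])$ is a pair. A solution is \emph{regular} if $\|(\nabla^2V)^+\|_{n+1,D_\theta}<\infty$ for all $\theta>0$.

\subsubsection*{On Cordes conditions and measurable dependence on time}
Conditions of the type introduced by Cordes (1956) give $W^2_2$ estimates for linear equations with measurable leading coefficients. Under Condition \ref{cond} alone, the linear problems of all feedbacks cannot be expected to be well posed. Indeed, let $\Delta$ be the set of matrices between $\Lambda^{-1}I$ and $\Lambda I$, and let $b=v$. Then feedbacks produce arbitrary measurable diffusion matrices, for which weak uniqueness can fail when $n\ge3$; see Nadirashvili (1997).

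For deterministic Bellman equations, one avoids this difficulty by estimating the solution of the nonlinear equation directly. The $L_p$ theory of Wang (1992) and Dong, Krylov and Li (2013) does so under smallness of the oscillation of the leading coefficients in both $x$ and $t$. Our coefficients are only measurable in $t$. For deterministic equations of this kind, Kovats (2002) estimated pure second derivatives when the equation does not depend on $x$, and Krylov (2018) obtained $C^{1+\alpha}$ regularity.

\subsubsection*{Some known results}
The first lemma is the classical solvability theorem for Bellman equations; see Krylov (1987), Chapter 6, and Wang (1992). We use it only qualitatively.

\begin{lemma}\label{lemCl}
Let $D$ be bounded. Let the data satisfy Condition \ref{cond} and be non-random, independent of $t$, and smooth in $x$ uniformly in $v$. There is $\alpha=\alpha(n,\Lambda)\in(0,1)$ such that, for any $\Psi\in C(\bar D)\cap C^{2+\alpha}_{loc}(D)$ vanishing on $\partial D$, the problem
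\[
\partial_tV+H[V]=0,\qquad V|_{x\in\partial D}=0,\qquad V(\cdot,t'')=\Psi
\]
has a solution in $C(\bar D\times[t',t''])\cap C_{loc}^{2+\alpha,1+\alpha/2}(D\times[t',t''])$.
\end{lemma}

The next estimate is from Krylov (1980), Chapter 2. The function $g$ may be random because $\F_T\subset\bar\GG_s$.

\begin{lemma}\label{lemKr}
For every admissible process and every ${\cal B}(\R^{n+1})\otimes\F_T$-measurable $g\ge0$,
\[
\E\Bigl\{\int_s^Tg(y(t),t)\,dt\Bigm|\bar\GG_s\Bigr\}\le C(n,\Lambda,T)\,\|g(\cdot,\omega)\|_{L_{n+1}(\R^n\times(s,T))}\quad\hbox{a.s.}
\]
\end{lemma}

We also use compactness for stable convergence; see Jacod and M\'emin (1981).

\begin{lemma}\label{lemJM}
Let $y_k$ be random elements of a Polish space ${\cal X}$, defined on extensions of $(\Omega,\F_T,\P)$, whose laws are tight. Then there are a subsequence and a probability $\w\P$ on $\Omega\times{\cal X}$, with first marginal $\P$, such that $\E\Psi(\omega,y_k)\to\w\E\Psi$. Here $\Psi$ is any bounded measurable function such that $\Psi(\omega,\cdot)$ is continuous at $y$ for $\w\P$-a.e.\ $(\omega,y)$.
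\end{lemma}

\subsubsection*{Step approximations}
A \emph{step filtration} is given by a finite time grid $\{t_j\}$ and increasing finite $\sigma$-algebras $\HH_{t_j}$. We put $\HH_t=\HH_{t_j}$ on the step $[t_j,t_{j+1})$. \emph{Step data} are data that satisfy Condition \ref{cond}, are smooth in $x$ uniformly in $v$, and on each step are independent of $t$ and $\HH_{t_j}$-measurable.

A \emph{step field} on a domain $G$ is an $\HH_t$-adapted function $U$ whose restriction to each step extends to an element of $C(\bar G\times[t_j,t_{j+1}])\cap C^{2,1}(G\times[t_j,t_{j+1}])$, and which satisfies
\begin{equation}\label{jump}
U(x,t_j-)=\E\{U(x,t_j)|\HH_{t_{j-1}}\}.
\end{equation}
Its value at the final time is its left limit, and $\partial_tU$ is the derivative within the steps.

For step data and bounded $D$, we apply Lemma \ref{lemCl} on each atom, going backward in time. This gives a step field $V$ with $\partial_tV+H[V]=0$ that vanishes on $\partial D$ and at $t=T$. We call it the \emph{step solution}, and we extend $V$ and $\varphi$ by zero for $t>T$.

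By (\ref{jump}), an inequality $\sum_ic_iU(x_i,t)\le\Phi$, with non-random $c_i$ and with non-random $\Phi$ continuous in $t$, passes from $t_j$ to $t_j-$. Such inequalities can therefore be proved by the ordinary maximum principle, one step at a time. We do this without further comment.

\section{The main results}\label{SecM}
\begin{theorem}\label{Th1}
Let Condition \ref{cond} hold. Then equation (\ref{HJB}) has a unique regular solution $V$, and every solution $V'$ satisfies $V'\le V$. There is $p=p(n,\Lambda)>2$ such that, for every $q\in[1,\infty)$,
\begin{equation}\label{main}
|V|\le C\varrho,\qquad|\nabla V|\le C,\qquad\|\nabla^2V\|_{p,G}\le C,\qquad\|(\nabla^2V)^+\|_{q,G}\le C_q.
\end{equation}
Here $G=D$ if $D$ is bounded, and $G$ is any unit ball if $D=\R^n$. The constant $C$ depends only on $n,\Lambda,D,T$, and $C_q$ depends also on $q$.
\end{theorem}

By the measurable selection theorem, there is $\w u\in U_0$ such that
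\begin{equation}\label{sel}
A^{\w u(x,t)}V(x,t)+\varphi(x,\w u(x,t),t)=H[V](x,t)\quad\hbox{$\m$-a.e.\ in }D\times(0,T)\times\Omega.
\end{equation}

\begin{theorem}\label{Th2}
Let Condition \ref{cond} hold, let $V$ be the regular solution, and let $s\in[0,T)$.
\begin{enumerate}
\item[(i)] Every admissible system satisfies $F(y,u)\ge V(a,s)$ a.s.
\item[(ii)] Let $\w u\in U_0$ satisfy (\ref{sel}). For every probability law on $D$, there is an admissible system such that $a$ has this law and is independent of $\F_T$, $u(t)=\w u(y(t),t)$, and $F(y,u)=V(a,s)$ a.s.
\end{enumerate}
\end{theorem}

\begin{remark}{\rm
The standing assumptions of Dokuchaev (2019) imply Condition \ref{cond} for the augmented filtration of $Z$, and (\ref{HJB}) is the equation of his Theorem 3.2. We do not use his Condition 2.1, which is the linear $W^2_2$ hypothesis. Without it, the closed-loop equation is not known to have a unique weak solution, and Theorem \ref{Th2}(ii) asserts that it has an optimal one. For $D=\R^n$ our bounds are uniformly local, since a bounded cost need not be integrable.}
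\end{remark}

\begin{remark}\label{remInf}{\rm
The last bound in (\ref{main}) fails for $q=\infty$, even without control or randomness. Let $n\ge2$, $0\in D$, $b=I$ and $f=0$. Let $\zeta\in C_c^\infty(D)$ equal $1$ near $0$, and put $V=(T-t)\zeta(x)(x_1^2-x_2^2)\log|x|$. Then $\varphi=-\partial_tV-\tr\nabla^2V$ is bounded, whereas $\partial^2V/\partial x_2^2$ is unbounded above.}
\end{remark}

\section{Proofs}\label{SecP}
In Sections \ref{Sec41}--\ref{Sec43} we prove (\ref{main}) for step solutions. The positive constants $C,c$ never depend on the step filtration or on the smoothness of the step data. In Propositions \ref{pLip}, \ref{pOne} and \ref{pTwo} they do not depend on $D$ or $T$ either.

\subsection{First order estimates}\label{Sec41}
Fix $v,t,\omega$ and two points $x,z$ with $0<r=|x-z|\le1$. Put $\nu=(x-z)/r$, $c_0=(2\Lambda)^{-1/2}$ and $\zeta_0=c_0(\nu,-\nu)\in\R^{2n}$. For $k=1,\dots,n$, let $\zeta_k\in\R^{2n}$ consist of the $k$th columns of
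\[
(b(x)-c_0^2\nu\nu^\top)^{1/2}\quad\hbox{and}\quad(b(z)-c_0^2\nu\nu^\top)^{1/2}.
\]
These two columns differ by $O(r)$. Let $\partial_k$ be the derivative in $(x,z)$ along the frozen vector $\zeta_k$, and let $\LL_0=\sum_{k=0}^n\partial_k^2$. This operator is nonpositive at an interior maximum. It acts as $b(x):\nabla^2$ on functions of $x$, and as $b(z):\nabla^2$ on functions of $z$. Also,
\begin{equation}\label{dr}
\partial_0r=2c_0,\qquad\partial_0^2r=0,\qquad|\partial_kr|+|\partial_k^2r|\le Cr\quad(k\ge1).
\end{equation}
When we compare the values of a field $U$ at $x$ and $z$, we take $v$ to minimise $b(z,v,t):\nabla^2U(z)$. Then
\begin{equation}\label{choice}
b(x):\nabla^2U(x)\ge H_0[U](x),\qquad b(z):\nabla^2U(z)=H_0[U](z).
\end{equation}

\begin{proposition}\label{pLip}
Let $U$ be a step field on $B_3\times[0,3]$ with $|U|\le1$ and $|\partial_tU+H_0[U]|\le\Lambda(1+|\nabla U|)$. Then $|\nabla U|\le C$ on $B_2\times[0,2]$.
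\end{proposition}

{\em Proof.} Fix $x_0\in B_2$ and $M>8$. On the set where $|z-x_0|\le1/2$ and $r\le1/2$, consider
\[
U(x,t)-U(z,t)-\Phi,\qquad\Phi=M(r-r^{3/2}/2)+8|z-x_0|^2+2((t-2)^+)^2.
\]
This function is nonpositive if $t=3$, $|z-x_0|=1/2$, $r=0$ or $r\ge4/M$. Suppose that it is nonpositive at the right end of a step and has a positive maximum on that step. At the maximum, $|\nabla U|\le M+C$ at both $x$ and $z$. Hence (\ref{dr}) and (\ref{choice}) give
\[
-CM\le(\partial_t+\LL_0)(U(x,t)-U(z,t))\le(\partial_t+\LL_0)\Phi\le-cMr^{-1/2}+CM.
\]
Since $r<4/M$, this is impossible for large $M$. Taking $z=x_0$ and $t\le2$, we obtain $|\nabla U(x_0,t)|\le M$. $\Box$

\begin{proposition}\label{pBd}
Let $D$ be bounded, and let $V$ be the step solution. Then $|V|\le C\varrho$ and $|\nabla V|\le C$. For every $\gamma\in(0,1)$, the function $g=V/\varrho$ satisfies
\[
|g(x,t)-g(z,t)|\le C_\gamma|x-z|^\gamma,\qquad x,z\in D.
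\]
\end{proposition}

{\em Proof.} The maximum principle gives $|V|\le\Lambda T$. For large $L$, we have $A^v(1-e^{-L\varrho})\le-c$ near $\partial D$ for all $v$. A multiple of $1-e^{-L\varrho}$ is therefore a barrier, and $|V|\le C\varrho$. Put
\begin{equation}\label{rad}
r(x_0)=\tfrac14\min(1,\dist(x_0,\partial D)).
\end{equation}
Proposition \ref{pLip}, applied to $V(x_0+rx,t_0+r^2t)/(Cr)$ with $r=r(x_0)$, gives $|\nabla V|\le C$. Consequently,
\begin{equation}\label{H0V}
|\partial_tV+H_0[V]|\le C.
\end{equation}

Now let $r=|x-z|$ again. Write $\varrho_1=\varrho(x)$, $\varrho_2=\varrho(z)$, $\mu=\min(\varrho_1,\varrho_2)$, and
\[
\LL=\LL_0+\LL_1,\qquad\LL_1=\frac{2b(x)\nabla\varrho(x)}{\varrho_1}\cdot\nabla_x+\frac{2b(z)\nabla\varrho(z)}{\varrho_2}\cdot\nabla_z.
\]
Substituting $V=\varrho g$ in (\ref{H0V}) and using (\ref{choice}) for $V$, we obtain
\begin{equation}\label{Lg}
(\partial_t+\LL)(g(x,t)-g(z,t))\ge-C/\mu.
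\end{equation}
We construct a barrier from the functions
\[
\delta=\varrho_1-\varrho_2,\qquad X=(\delta,r^2)\in\R^2,\qquad N=r+L|X|,
\]
where $L$ is a new constant. We have $r^2\le|X|\le Cr$. By (\ref{dr}) and Taylor's formula,
\[
\partial_0X=2c_0X/r+O(r),\qquad\partial_kX=O(r)\ \ (k\ge1),\qquad\partial_k^2X=O(1)\ \ (k\ge0).
\]
For every $k$, the component of $\partial_kX$ orthogonal to $X$ is $O(r)$. Thus $\LL_0|X|\le C+Cr^2/|X|\le C$.

To estimate the first order terms, put $J=|\delta|/(\varrho_1\varrho_2)$, and note that $J\le1/\mu$ and $\varrho_1J\le Cr/\mu$. The functions $b\nabla\varrho$ and $b\nabla\varrho\cdot\nabla\varrho$ are Lipschitz, and $b\nabla\varrho\cdot\nabla\varrho\ge c-C\varrho$. Hence
\[
|\LL_1r|\le CJ+Cr/\mu,\qquad
\LL_1|X|=\frac{\delta\LL_1\delta+2r^3\LL_1r}{|X|}\le-cJ\frac{|\delta|}{|X|}+Cr/\mu.
\]
Fix $L$ so large that the terms containing $J$ in $\LL_1N$ have a nonpositive sum whenever $|\delta|\ge r^2$. If $|\delta|<r^2$, then $J\le\min(r^2\mu^{-2},\mu^{-1})\le r\mu^{-3/2}$. In both cases,
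\begin{equation}\label{LN}
\LL N\le C(1+r\mu^{-3/2}),\qquad|\partial_kN|\le C,\qquad\partial_0N=2c_0N/r+O(r).
\end{equation}

Let $\kappa=(1-\gamma)/3$ and $\chi=\varrho_1^\kappa+\varrho_2^\kappa$. Since
\[
\LL\varrho_1^\kappa=\kappa(\kappa+1)(b\nabla\varrho\cdot\nabla\varrho)(x)\,\varrho_1^{\kappa-2}+O(\varrho_1^{\kappa-1}),
\]
and similarly for $\varrho_2$, we have $\LL\chi\ge c\mu^{\kappa-2}-C$. Also $|\partial_k\chi|\le C\mu^{\kappa-1}$. For $\Phi=N^\gamma e^{-\chi}$ and small $r$, (\ref{LN}) gives
\begin{align*}
\frac{\LL\Phi}{\Phi}
&=\gamma\frac{\LL N}{N}-\LL\chi+\sum_k\Bigl[-\gamma(1-\gamma)\frac{(\partial_kN)^2}{N^2}-2\gamma\frac{\partial_kN}{N}\partial_k\chi+(\partial_k\chi)^2\Bigr]\\
&\le-c(r^{-2}+\mu^{\kappa-2})+C(r^{-1}+\mu^{-3/2}+r^{-1}\mu^{\kappa-1}+\mu^{2\kappa-2}).
\end{align*}
Since $0<\kappa<1/2$, Young's inequality absorbs the positive terms for $r\le r_0$, where $r_0$ is a small constant. Therefore
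\[
\LL\Phi\le-cr^\gamma(r^{-2}+\mu^{\kappa-2})\le-c/\mu.
\]
The last inequality is immediate if $\mu\ge r^{2-\gamma}$. Otherwise $r\ge\mu$, and $r^\gamma\mu^{\kappa-2}\ge\mu^{\gamma+\kappa-2}\ge1/\mu$.

Finally, $\Xi=-\log(\varrho_1\varrho_2)$ is nonnegative, tends to infinity as $\mu\to0$, and satisfies $\LL\Xi\le C/\mu$. For $\e\in(0,1)$, consider
\[
g(x,t)-g(z,t)-M\Phi-\e\Xi.
\]
If $M$ is large, this function is nonpositive for $t=T$, for $r=0$ and for $r=r_0$. At a positive maximum on a step, (\ref{Lg}) would give $-C/\mu\le(C-cM)/\mu$, which is false for large $M$. Letting $\e\to0$ proves the estimate for $r\le r_0$. For $r>r_0$ it follows from the boundedness of $g$. $\Box$

\subsection{The one-sided estimate}\label{Sec42}
We call a step field $U$ on $\R^n\times[0,2]$ \emph{normalised} if it vanishes for $|x|\ge2$ and for $t=2$, and
\[
|\nabla U|\le1,\qquad|\partial_tU+H_0[U]|\le1.
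\]
For such fields, $\|\cdot\|_q$ is the norm of $L_q(\R^n\times(0,2)\times\Omega,\m)$. For a unit vector $e$, we write $U_e$ and $U_{ee}$ for the derivatives in the direction $e$.

\begin{proposition}\label{pOne}
If $U$ is normalised, then $\|(U_{ee})^+\|_q\le C_q$ for all unit vectors $e$ and all $q\in(1,\infty)$.
\end{proposition}

{\em Proof.} Fix $e$ and $K\ge5$. The constants below do not depend on them. We omit $t$ when it is fixed.

\medskip
{\em Step 1: an envelope.} Let $\pi=(l_1,l_2,\xi_1,\xi_2)$, where $l_1>0>l_2$ and $\xi_i\in\R^n$. Put
\[
\alpha_1=\frac{-l_2}{l_1-l_2},\qquad\alpha_2=\frac{l_1}{l_1-l_2},\qquad x_i=x+l_ie+\xi_i.
\]
Then $\sum\alpha_i=1$, $\sum\alpha_il_i=0$ and $\sum\alpha_il_i^2=|l_1l_2|$. Define
\[
S_\pi(x)=\sum_{i=1}^2\alpha_i\Bigl[U(x_i)-\frac{|\xi_i|^2}{l_i^2}-\frac K2l_i^2\Bigr],\qquad S=\sup_\pi S_\pi,\qquad R=S-U,
\]
and let $\OO=\{(x,t,\omega):R>0\}$. The displacements $\xi_i$ will compensate for the dependence of $b$ on $x$.

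Taking $\xi_i=0$ and $l_i\to0$ shows that $R\ge0$. Since $|\xi|-|\xi|^2/l^2\le l^2/4$,
\begin{equation}\label{gap}
S_\pi(x)-U(x)\le\Bigl[\sum_i\alpha_iU(x+l_ie)-U(x)\Bigr]-\frac{K-1/2}{2}|l_1l_2|.
\end{equation}
The bracket is at most $2|l_1l_2|/(l_1-l_2)\le2\min_i|l_i|$. So the left side can be positive only if $l_1-l_2<1$. In particular, $R=0$ for $|x|\ge3$, and also $R=0$ for $t=2$. At a point of $\OO$, the numbers $|l_i|$ stay away from zero along a maximising sequence, so the supremum is attained. At a maximiser, $2\xi_i/l_i^2=\nabla U(x_i)$, whence
\begin{equation}\label{xi}
|\xi_i|\le l_i^2/2,\qquad|x_i-x|\le2|l_i|.
\end{equation}

The bracket in (\ref{gap}) is the integral of $U_{ee}(x+le)$ against a tent function of $l$ with peak at $0$ and total mass $|l_1l_2|/2$. Let ${\cal M}_e$ be the uncentred Hardy--Littlewood maximal operator on lines parallel to $e$. Then
\begin{equation}\label{maxf}
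\OO\subset\{{\cal M}_e(U_{ee})^+>K/2\}.
\end{equation}

On each step, $S$ and $R$ are semiconvex in $x$ and Lipschitz in $t$. The corresponding constants depend on $U$ and will not enter the estimates. By Alexandrov's theorem, $\nabla^2R$ exists a.e. Since $R(x)$ is a supremum of affine functionals of $U$, (\ref{jump}) gives
\begin{equation}\label{jumpR}
R(x,t_j-)\le\E\{R(x,t_j)|\HH_{t_{j-1}}\}.
\end{equation}

\medskip
{\em Step 2: the second derivative of $S$ along $e$.} Suppose that $R(x)=0$. Taking $\xi_i=0$ and letting one of the $l_i$ tend to zero, we obtain
\begin{equation}\label{touch}
U(x+le)\le U(x)+lU_e(x)+Kl^2/2,\qquad l\in\R.
\end{equation}
In particular, $U_{ee}\le K$ outside $\OO$.

At a point of $\OO$, take a maximiser $\pi$. Replace $x$ with $x+\theta e$ and $l_i$ with $l_i-\theta$, keeping $\xi_i$ fixed. The points $x_i$ do not move, and the weights $\alpha_i$ are affine in $\theta$. The term $-K|l_1l_2|/2$ has second derivative $K$ in $\theta$. By (\ref{xi}), the second derivative of $\sum\alpha_i|\xi_i|^2/l_i^2$ at $\theta=0$ is at most
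\[
\frac14\sum_i\Bigl(6\alpha_i+\frac{4|l_i|}{l_1-l_2}\Bigr)=\frac52.
\]
Hence $S_{ee}\ge K-3$ a.e.\ on $\OO$.

Let ${\cal I}$ be a component interval of $\{R>0\}$ on a line parallel to $e$. The function $R$ is semiconvex, nonnegative, and zero at the ends of ${\cal I}$, so $\int_{\cal I}R_{ee}\le0$. Adding the inequalities (\ref{touch}) for the two ends gives $\int_{\cal I}U_{ee}\le K|{\cal I}|$. Thus $\int_{\cal I}(S_{ee}-K+3)\le3|{\cal I}|$, and the integrand is nonnegative a.e.\ on almost every line. By Chebyshev's inequality and Fubini's theorem,
\begin{equation}\label{See}
\m(\OO\cap\{S_{ee}>2K\})\le3K^{-1}\m(\OO).
\end{equation}

\medskip
{\em Step 3: a differential inequality.} Consider a point of $\OO$ where $\nabla^2R$ exists, and a maximiser $\pi$. Choose $v$ to minimise $b(x,v,t):\nabla^2U(x)$. The matrix $\sigma=b(\cdot,v,t)^{1/2}$ is Lipschitz; let $\sigma_k$ be its columns. Move $x$ to $x+\theta\sigma_k(x)$ and $x_i$ to $x_i+\theta\sigma_k(x_i)$, keeping $l_i$ fixed. Then $\xi_i$ changes by $\theta(\sigma_k(x_i)-\sigma_k(x))$.

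The inequality $R\ge S_\pi-U$ holds for all $\theta$, with equality at $\theta=0$. Differentiating twice and summing over $k$, we get
\[
b(x):\nabla^2R(x)\ge\sum_i\alpha_i\Bigl[b(x_i):\nabla^2U(x_i)-\frac{2|\sigma(x_i)-\sigma(x)|^2}{l_i^2}\Bigr]-b(x):\nabla^2U(x).
\]
The fractions are bounded, by (\ref{xi}). For this $v$, the quantity $\partial_tU+b:\nabla^2U$ is at least $-1$ at $x_i$ and at most $1$ at $x$. Therefore
\begin{equation}\label{sub}
\partial_t(S_\pi-U)(x)\ge-b(x):\nabla^2R(x)-C.
\end{equation}

\medskip
{\em Step 4: a measure estimate for $\nabla^2R$.} We claim that, for every integer $k\ge1$,
\begin{equation}\label{meas}
\m(\OO\cap\{|\nabla^2R|>K\})\le C\bigl(k^{-1/(n+1)}+2^k/K\bigr)\m(\OO).
\end{equation}
For $\lambda\ge1$, define
\[
R^\lambda(z)=\max_x\Bigl[R(x)-\frac\lambda2|x-z|^2\Bigr]\ge R(z),\qquad\OO_\lambda=\{R^\lambda>0\}.
\]
The set $\OO_\lambda$ has finite measure. Let $\CC_\lambda$ be the set of points $x$ that attain this maximum for some $z$, and let $\NN_\lambda$ be its complement. We use the same symbols for sets of $(x,t,\omega)$ and for their sections at fixed $(t,\omega)$. If $R^\lambda(z)=0$, then $z$ is a maximiser for itself. Thus $\NN_\lambda\subset\OO_\lambda$.

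At each point of $\CC_\lambda$, the graph of $R$ lies between two tangent paraboloids whose openings do not depend on the point. So $\nabla R$ exists and is Lipschitz on $\CC_\lambda$. The Lipschitz map $z_\lambda(x)=x-\nabla R(x)/\lambda$ takes $\CC_\lambda$ onto $\R^n$. At almost every point of $\CC_\lambda$, we have $\nabla^2R\le\lambda I$, and the Jacobian is
\[
J_\lambda=\det(I-\nabla^2R/\lambda)\ge0.
\]
For a.e.\ $z$, the maximiser $x(z)$ is unique, since $R^\lambda$ is differentiable a.e. Also, $\nabla^2R(x(z))$ exists for a.e.\ $z$, since $z_\lambda$ maps null sets to null sets. When $x(z)$ is unique, $z\in\OO_\lambda$ if and only if $x(z)\in\OO$.

The function $R^\lambda$ is Lipschitz in $t$ on each step, and $\partial_tR^\lambda=0$ a.e.\ outside $\OO_\lambda$. At almost every point of $\OO_\lambda$, it has the same time derivative as the function $S_\pi-U$ that realises the maximum. Hence (\ref{sub}) gives
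\[
\partial_tR^\lambda(z)\ge b:(\lambda I-\nabla^2R(x(z)))-C\lambda\ge c|\nabla^2R(x(z))|-C\lambda.
\]
On the other hand, $R^\lambda$ is nonnegative, vanishes at $t=2$, and inherits (\ref{jumpR}). It follows that $\int\partial_tR^\lambda\,d\m\le0$. By the area formula,
\begin{equation}\label{area}
\int_{\CC_\lambda\cap\OO}J_\lambda|\nabla^2R|\,d\m\le C\lambda\int_{\CC_\lambda\cap\OO}J_\lambda\,d\m=C\lambda\,\m(\OO_\lambda).
\end{equation}
Since $J_\lambda^{1/n}\le1+|\nabla^2R|/\lambda$, the integral of $J_\lambda^{1+1/n}$ over $\CC_\lambda\cap\OO$ is at most $C\m(\OO_\lambda)$. H\"older's inequality then gives $\m(\OO_\lambda)\le C\m(\OO_\lambda)^{n/(n+1)}\m(\OO)^{1/(n+1)}$. Thus
\begin{equation}\label{Jac}
\m(\OO_\lambda)+\int_{\CC_\lambda\cap\OO}J_\lambda^{1+1/n}d\m\le C\m(\OO).
\end{equation}

We next compare the openings $\lambda$ and $2\lambda$. A maximiser $x$ for $R^\lambda(z)$ is also a maximiser for $R^{2\lambda}((x+z)/2)$, so $\CC_\lambda\subset\CC_{2\lambda}$. For every $x\in\R^n$, choose $z(x)$ to minimise $R^\lambda(z)+\lambda|x-z|^2/2$. This expression is at least $R(x)$, so we may take $z(x)=z_\lambda(x)$ on $\CC_\lambda$. Adding the minimality inequalities for two points gives $(z(x)-z(x'))\cdot(x-x')\ge0$. Therefore the map $\Theta(x)=(x+z(x))/2$ satisfies
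\[
|\Theta(x)-\Theta(x')|\ge|x-x'|/2,\qquad\Theta=z_{2\lambda}\ \hbox{ on }\CC_\lambda.
\]
Since $\Theta$ is injective and $z_{2\lambda}(\CC_{2\lambda})=\R^n$, we have $\Theta(\NN_\lambda)\subset z_{2\lambda}(\NN_\lambda\setminus\NN_{2\lambda})$. The inverse of $\Theta$ is $2$-Lipschitz, so
\[
2^{-n}\m(\NN_\lambda)\le\int_{\NN_\lambda\setminus\NN_{2\lambda}}J_{2\lambda}\,d\m
\le C\,\m(\NN_\lambda\setminus\NN_{2\lambda})^{1/(n+1)}\m(\OO)^{n/(n+1)}.
\]
In the last inequality we used (\ref{Jac}), the bound $\m(\NN_\lambda)\le C\m(\OO)$, and the fact that $J_{2\lambda}=1$ a.e.\ where $R=0$.

For $\lambda=1,2,4,\dots,2^{k-1}$, the sets $\NN_\lambda\setminus\NN_{2\lambda}$ are disjoint subsets of $\NN_1$. One of them has measure at most $C\m(\OO)/k$. Hence
\[
\m(\NN_{2^k})\le Ck^{-1/(n+1)}\m(\OO).
\]
Finally, $J_{2\lambda}\ge2^{-n}$ a.e.\ on $\CC_\lambda$. So (\ref{area}) and (\ref{Jac}), used with $2\lambda$, give $\int_{\CC_\lambda\cap\OO}|\nabla^2R|\,d\m\le C\lambda\,\m(\OO)$. Chebyshev's inequality with $\lambda=2^k$ now proves (\ref{meas}).

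\medskip
{\em Step 5: conclusion.} We have $U_{ee}=S_{ee}-R_{ee}$ a.e., and $U_{ee}\le K$ outside $\OO$. By (\ref{maxf}), (\ref{See}) and (\ref{meas}),
\[
\m\{U_{ee}>3K\}\le\e(K)\,\m\{{\cal M}_e(U_{ee})^+>K/2\},\qquad K\ge5,
\]
where $\e(K)$ depends only on $n,\Lambda,K$ and decreases to $0$ as $K\to\infty$. Multiply by $K^{q-1}$ and integrate over $K\ge K_0$. The maximal theorem and the bounded support of $U$ give
\[
\|(U_{ee})^+\|_q^q\le C_qK_0^q+C_q\,\e(K_0)\|(U_{ee})^+\|_q^q.
\]
The norm is finite because $U$ is a step field. Taking $K_0$ large completes the proof. $\Box$

\subsection{Estimates for the whole Hessian}\label{Sec43}
\begin{proposition}\label{pTwo}
There is $p=p(n,\Lambda)>2$ such that every normalised $U$ satisfies $\|\nabla^2U\|_p\le C$ and $\|(\nabla^2U)^+\|_q\le C_q$ for all finite $q$.
\end{proposition}

{\em Proof.} Write $M=\nabla^2U=M^+-M^-$. For the minimising matrix $b$, we have $b:M^-=\beta\,\tr M^-$ with some $\beta\in[\Lambda^{-1},\Lambda]$. Thus $H_0[U]=\beta\,\tr M+O(|M^+|)$. The function $h=-\partial_tU-\Lambda\,\tr M$ vanishes for $|x|\ge2$ and satisfies
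\begin{equation}\label{cordes}
|h|\le(1-\Lambda^{-2})|\Lambda\,\tr M|+C|M^+|+1.
\end{equation}
This is the inequality of Cordes type mentioned in the Introduction.

For each $\omega$, let $\bar U$ solve $\partial_t\bar U+\Lambda\,\tr\nabla^2\bar U=-h$ in $\R^n$, with $\bar U(\cdot,2)=0$. Duhamel's formula, (\ref{jump}) and backward induction give $U(\cdot,t)=\E\{\bar U(\cdot,t)|\HH_t\}$. The operator $h\mapsto\Lambda\,\tr\nabla^2\bar U$ has norm at most $1$ in $L_2$, by the Fourier transform. It is bounded in $L_4$, by the Calder\'on--Zygmund estimate for the heat equation. By the Riesz--Thorin theorem, its norm $N_p$ in $L_p$ satisfies $N_p(1-\Lambda^{-2})<1$ for some $p>2$. Conditional expectation is a contraction, so $\|\Lambda\,\tr M\|_p\le N_p\|h\|_p$. Together with (\ref{cordes}) and the elliptic Calder\'on--Zygmund estimate, this gives
\begin{equation}\label{Mp}
\|M\|_p\le C\|\tr M\|_p\le C(1+\|M^+\|_p).
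\end{equation}

If the largest eigenvalue $\lambda$ of $M$ is positive, then $Me\cdot e\ge\lambda/2$ on a spherical cap of radius $\lambda/(4|M|)$. Hence
\[
|M^+|^{q+n-1}\le C_q|M|^{n-1}\int_{|e|=1}((Me\cdot e)^+)^q\,de.
\]
Let $q\ge p$. Proposition \ref{pOne} and H\"older's inequality yield
\[
\|M^+\|_{q^*}\le C_q\|M\|_p^{\vartheta},\qquad\vartheta=\frac{n-1}{q+n-1},\qquad\frac1{q^*}=\frac\vartheta p+\frac{1-\vartheta}q.
\]
For $q=p$ we have $q^*=p$ and $\vartheta<1$, so (\ref{Mp}) gives $\|M\|_p\le C$. The second assertion follows because $q^*\to\infty$ as $q\to\infty$. $\Box$

\begin{proposition}\label{pGlob}
Let $D$ be bounded. Then the step solution satisfies (\ref{main}) with $G=D$. If $G$ is a unit ball in $D$ at distance at least $1$ from $\partial D$, then $|V|$ and $|\nabla V|$ on $G$, and the two norms in (\ref{main}), have bounds that do not depend on $D$.
\end{proposition}

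{\em Proof.} Let $\gamma\in(0,1)$, $x_0\in D$ and $t_0\in[0,T]$. Let $r=r(x_0)$ be given by (\ref{rad}), and put $t'=t_0+3r^2$. With $g=V/\varrho$, define
\[
W(x,t)=V(x,t)-\varrho(x)\,\E\{g(x_0,t'-)|\HH_t\}.
\]
This is a step field on $D\times[t_0,t']$ that vanishes on $\partial D$. By (\ref{H0V}), $|\partial_tW+H_0[W]|\le C$. By Proposition \ref{pBd},
\[
|W(x,t'-)|\le C(r+|x-x_0|)^{1+\gamma}\le Cr^{\gamma-1}(r^2+|x-x_0|^2).
\]
Compare $\pm W$ with $Cr^{\gamma-1}(r^2+|x-x_0|^2+C'(t'-t))$, where $C'$ is large. This gives $|W|\le Cr^{1+\gamma}$ on $B_{3r}(x_0)\times[t_0,t']$.

Proposition \ref{pLip} now applies to $W_1(x,t)=W(x_0+rx,t_0+r^2t)/(Cr^{1+\gamma})$. Let $\zeta\ge0$ be smooth, supported in $B_2\times(-1,2)$, and equal to $1$ on $B_1\times[0,1]$. Since $H_0$ is positively homogeneous,
\[
H_0[\zeta W_1]=\zeta H_0[W_1]+O(|W_1|+|\nabla W_1|).
\]
So $\zeta W_1/C$ is normalised for a suitable $C$. By Proposition \ref{pTwo},
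\[
\E\int_{t_0}^{t_0+r^2}\!\!\int_{B_r(x_0)}|\nabla^2V|^p\,dx\,dt\le C_\gamma r^{n+2-(1-\gamma)p}.
\]
The same bound holds for $(\nabla^2V)^+$, with $q$ in place of $p$.

We can cover $D\times(0,T)$ with such cylinders so that at most $C2^{i(n+1)}$ of them have $2^{-i-1}<r\le2^{-i}$. The sums of the bounds converge if $(1-\gamma)\max(p,q)<1$. This proves (\ref{main}). For the interior assertion, take $r=1/4$ and $W=V$, and start from $|V|\le\Lambda T$. $\Box$

\subsection{Mollified pairs}\label{Sec44}
We return to the filtration $\{\F_t\}$ and general data. From here on, constants may depend on the pair under consideration. A superscript $\eta$ denotes the standard mollification in $x$ at scale $\eta$. For an admissible process $y$, let $\ww AW=\ww b:\nabla^2W+\ww f\cdot\nabla W$, and let $\tau_\theta$ be the minimum of $T$ and the exit time from $D_\theta$.

\begin{proposition}\label{pIto}
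Let $(V,h)$ be a pair, and fix the law of $a$. There is a function $\e(\theta)$, tending to $0$ as $\theta\to0$, such that for every admissible process, every $\theta>0$ and all sufficiently small $\eta$ (depending on $\theta$),
\begin{equation}\label{dyn}
\E\Bigl|V(a,s)-\E\Bigl\{\int_s^{\tau_\theta}(h^\eta-\ww AV^\eta)(y(t),t)\,dt\Bigm|\GG_s\Bigr\}\Bigr|\le C\eta+\e(\theta).
\end{equation}
\end{proposition}

{\em Proof.} Multiply $V^\eta$ and $h^\eta$ by a cut-off function equal to $1$ near $\bar D_\theta$, and keep the notation. As a process with values in $C^2$, $V^\eta$ is the difference of a martingale and a continuous process. We take its right continuous version, which is bounded in $C^2$.

For a partition $\{s_i\}$ of $[s,T]$, split the increment of $V^\eta(y(t),t)$ as
\[
\bigl[V^\eta(y(s_{i+1}),s_{i+1})-V^\eta(y(s_i),s_{i+1})\bigr]+\bigl[V^\eta(y(s_i),s_{i+1})-V^\eta(y(s_i),s_i)\bigr].
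\]
The function $V^\eta(\cdot,s_{i+1})$ is $\bar\GG_s$-measurable, so It\^o's formula in the filtration $\bar\GG_t$ applies to the first bracket. For the second bracket we use (\ref{nonant}). Given $\GG_{s_i}$, the increment thus has the same conditional expectation as
\[
\int_{s_i}^{s_{i+1}}\bigl[\ww A(t)V^\eta(y(t),s_{i+1})-h^\eta(y(s_i),t)\bigr]dt.
\]
Sum over the indices with $s_i<\tau_\theta$, and refine the partition. By right continuity and dominated convergence,
\[
V^\eta(a,s)=\E\Bigl\{V^\eta(y(\tau_\theta),\tau_\theta)+\int_s^{\tau_\theta}(h^\eta-\ww AV^\eta)(y(t),t)\,dt\Bigm|\GG_s\Bigr\}.
\]
We use this on $\{a\in D_\theta\}$; on the complement, $\tau_\theta=s$. We have $|V^\eta-V|\le C\eta$ on $\bar D_\theta$, $|V|\le C\varrho$ and $V^\eta(\cdot,T)=0$. So the left side of (\ref{dyn}) is at most
\[
C\eta+C\,\E\bigl[\varrho(y(\tau_\theta))1_{\{\tau_\theta<T\}}\bigr].
\]
If $D$ is bounded, the expectation is at most $\theta$. If $D=\R^n$, it tends to $0$ with $\theta$, uniformly in $y$, by (\ref{bounds}). $\Box$

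\begin{proposition}\label{pComm}
Let $(V,h)$ be a pair such that $h\le H[V]-\psi$, where $\psi$ is progressive and $0\le\psi\le1$. Then, on $D_\theta$,
\[
h^\eta\le H[V^\eta]-\psi+e_\eta,\qquad\hbox{where }\ \|e_\eta\|_{n+1,D_\theta}\to0\ \hbox{ as }\eta\to0.
\]
\end{proposition}

{\em Proof.} The inequality holds with
\[
e_\eta=\max_v\bigl|(A^vV+\varphi(\cdot,v,\cdot))^\eta-A^vV^\eta-\varphi(\cdot,v,\cdot)\bigr|+|\psi^\eta-\psi|.
\]
It suffices to show that $e_\eta$ is uniformly bounded and tends to $0$ in measure. If $\phi_\eta$ is the mollifier, the second order part is
\[
\int(b(x',v,t)-b(x,v,t)):\nabla^2V(x',t)\,\phi_\eta(x-x')\,dx'.
\]
One integration by parts bounds it by a constant, since $b$ and $V$ are Lipschitz. It is also bounded by $\Lambda\eta|\nabla^2V|^\eta$, which tends to $0$ in $L_2$. The remaining terms are bounded. They tend to $0$ a.e., uniformly in $v$, by Lebesgue's differentiation theorem for functions with values in the separable space $C(\Delta)$. $\Box$

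\subsection{Proof of existence in Theorem \ref{Th1}}
{\em Approximation.} After mollification in $x$, the data form a progressively measurable process with values in a separable metric space of continuous functions of $(x,v)$. Such a process is a limit in measure of adapted processes that are constant on dyadic subintervals of $[0,T]$ and take finitely many values from its range. Hence there are step data $b_k,f_k,\varphi_k$, with the same $\Lambda$, such that
\[
\max_v\bigl(|b_k-b|+|f_k-f|+|\varphi_k-\varphi|\bigr)\to0\quad\hbox{locally in measure }\m.
\]
Their step filtrations satisfy $\HH^k_t\subset\F_t$. By separability, we can refine the grids and enlarge the $\sigma$-algebras so that $\HH_t^k\uparrow\F_t$, up to null sets, at each dyadic time $t<T$. This then holds for a.e.\ $t$, since $\F_{t-}=\F_t$ for all but countably many $t$.

Let $V_k$ be the step solution on $D$, or on $B_{k+1}$ if $D=\R^n$. Put $h_k=-\partial_tV_k$. By (\ref{jump}),
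\begin{equation}\label{Vk}
V_k(\cdot,t)=\E\Bigl\{\int_t^Th_k(\cdot,r)\,dr\Bigm|\HH^k_t\Bigr\}.
\end{equation}
By Proposition \ref{pGlob}, along a subsequence $V_k$, $\nabla V_k$, $\nabla^2V_k$ and $h_k$ converge weakly in $L_2(D_\theta\times(0,T)\times\Omega)$ for every $\theta$. The limits $V$ and $h$ are progressive, and $V$ satisfies (\ref{main}).

The conditional expectation operators in (\ref{Vk}) converge strongly. Thus $V(\cdot,t)=\E\{\int_t^Th\,dr|\F_t\}$ for a.e.\ $t$. We define $V$ by this formula for all $t$, and its pointwise bounds persist by right continuity. So $(V,h)$ is a pair.

Let $A_k^v$ be the operator of the $k$th step data. For each $v$, the inequality $h_k\le A_k^vV_k+\varphi_k(\cdot,v,\cdot)$ passes to the weak limit. Taking a countable dense set of $v$, we get $h\le H[V]$. It remains to prove that
\[
\psi=\min(1,H[V]-h)
\]
vanishes a.e.

\medskip
{\em The defect along nearly optimal processes.} Let $v_k(x,t)$ be a measurable $\HH^k_t$-adapted minimiser of $A^v_kV_k+\varphi_k$, extended by a constant outside the domain of $V_k$. Let $\ww b_k,\ww f_k$ be mollifications in $x$ of $b_k(x,v_k(x,t),t)$ and $f_k(x,v_k(x,t),t)$, and let $\ww A_k$ be the corresponding operator. We choose the scale so small that the changes in these coefficients, and also $(\ww A_k-A_k^{v_k})V_k$, are at most $1/k$ in the norm $\|\cdot\|_{n+1,D_{1/k}}$.

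Fix $s$, and let $a$ have a bounded density with compact support in $D$. Take $a$, $w$ and $\F_T$ independent. The equation with the Lipschitz coefficients $\ww b_k,\ww f_k$ has a strong solution $y_k$, which is an admissible process. Put
\[
I_k=\E\int_s^{\tau_\theta}\varphi(y_k(t),v_k(y_k(t),t),t)\,dt.
\]
The path of $y_k$ up to a grid time $t_j$ is determined by $a$, $w$ and $\HH^k_{t_{j-1}}$. So the jumps of $V_k(y_k(t),t)$, stopped at $\tau_\theta$, have zero mean by (\ref{jump}). It\^o's formula on the steps, the bound $|V_k|\le C\varrho$ and Lemma \ref{lemKr} give
\[
\E V_k(a,s)\ge I_k-\e(\theta)-o(1)\qquad(k\to\infty),
\]
with $\e(\theta)$ as in Proposition \ref{pIto}.

For fixed $\eta$, we have $\|(\ww A_k-A^{v_k})V^\eta\|_{n+1,D_\theta}\to0$. Propositions \ref{pIto} and \ref{pComm} and Lemma \ref{lemKr} therefore give
\[
\E V(a,s)\le I_k-\E\int_s^{\tau_\theta}\psi(y_k(t),t)\,dt+\e(\theta)+C\eta+C\|e_\eta\|_{n+1,D_\theta}+o(1).
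\]
By (\ref{Vk}), $\E V_k(a,s)=\E\int_s^Th_k(a,r)\,dr\to\E V(a,s)$. Letting $k\to\infty$ and then $\eta\to0$, we obtain
\begin{equation}\label{defect}
\limsup_{k\to\infty}\E\int_s^{\tau_\theta}\psi(y_k(t),t)\,dt\le2\e(\theta).
\end{equation}
The left side does not decrease as $\theta\downarrow0$. Hence it equals zero for every $\theta$.

\medskip
{\em The defect vanishes.} Suppose that $\psi>0$ on a set of positive measure, and let $\e_0>0$. By the Lebesgue density theorem, there are $\delta>0$ and a non-random cylinder
\[
Q_0=B_r(x_0)\times(s,s+r^2)\subset D_\theta\times(0,T),\qquad r\le1,
\]
for which the event
\[
\Omega_0=\bigl\{\omega:\ |Q_0\cap\{\psi<\delta\}|\le\e_0|Q_0|\bigr\}
\]
has positive probability. Indeed, it suffices to consider rational values of all the parameters.

Let $a$ be uniform on $B_{r/2}(x_0)$, and condition on $\F_T$. By (\ref{bounds}), the expected time for $(y_k(t),t)$ to leave $Q_0$ is at least $cr^2$. By Lemma \ref{lemKr} after parabolic rescaling, on $\Omega_0$ the expected time spent in $Q_0\cap\{\psi<\delta\}$ is at most $C\e_0^{1/(n+1)}r^2$. Both constants depend only on $n$ and $\Lambda$. If $\e_0$ was chosen small enough, then
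\[
\E\int_s^{\tau_\theta}\psi(y_k(t),t)\,dt\ge\tfrac12c\,\delta r^2\P(\Omega_0)
\]
for all $k$. This contradicts the vanishing of the left side of (\ref{defect}). Thus $h=H[V]$, and $V$ is a regular solution satisfying (\ref{main}). $\Box$

\subsection{Proof of Theorem \ref{Th2} and of uniqueness}
We prove (i) for an arbitrary solution and (ii) for an arbitrary regular solution. Put $h=H[V]$.

\medskip
{\em Proof of (i).} Proposition \ref{pComm} with $\psi=0$, averaged with respect to $u(t)$, gives
\[
(h^\eta-\ww AV^\eta)(y(t),t)\le\varphi(y(t),u(t),t)+e_\eta(y(t),t),\qquad t<\tau_\theta.
\]
Insert this in (\ref{dyn}). Let $\eta\to0$, using Lemma \ref{lemKr}, and then let $\theta\to0$. Since $\tau_\theta\uparrow\tau$, we get $V(a,s)\le F(y,u)$ a.s.

\medskip
{\em Proof of (ii).} Let $\w b,\w f,\w\varphi,\w A$ be the data and the operator evaluated at $v=\w u(x,t)$. Fix $k$. By (\ref{sel}),
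\[
r_\eta=\w AV^\eta+\w\varphi-h^\eta\to0\quad\hbox{in measure on $D_{1/k}$ as }\eta\to0.
\]
So the set $\Gamma_\eta=\{x\in D_{1/k},\ |r_\eta|>1\}$ satisfies $\m(\Gamma_\eta)\to0$, and $r_\eta1_{\{|r_\eta|\le1\}}\to0$ in the norm $\|\cdot\|_{n+1,D_{1/k}}$.

On $\Gamma_\eta$ we replace the diffusion matrix $\w b$ with $\Lambda I$. Since $\Lambda I-\w b\ge0$,
\[
\Lambda\,\tr\nabla^2V-h\le C(1+|(\nabla^2V)^+|).
\]
Mollifying this inequality, we obtain
\[
\Lambda\,\tr\nabla^2V^\eta+\w f\cdot\nabla V^\eta+\w\varphi-h^\eta\le C(1+|(\nabla^2V)^+|^\eta).
\]
The right side converges in $L_{n+1}$ on $D_{1/k}$, because $V$ is regular. Hence its norm over $\Gamma_\eta$ tends to $0$.

Choose $\eta_k\le1/k$ small. Then mollify the modified diffusion matrix and $\w f$ in $x$, at a scale chosen after $\eta_k$. Since $\nabla^2V^{\eta_k}$ is bounded, we obtain progressive coefficients $\ww b_k,\ww f_k$ that are Lipschitz in $x$, satisfy (\ref{bounds}), converge to $\w b,\w f$ locally in measure, and are such that
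\[
\|(\ww A_kV^{\eta_k}+\w\varphi-h^{\eta_k})^+\|_{n+1,D_{1/k}}\le1/k.
\]
Let $y_k$ be the corresponding strong solutions, with $a$, $w$ and $\F_T$ independent. By (\ref{dyn}) and Lemma \ref{lemKr}, for every $\theta$,
\begin{equation}\label{upper}
\limsup_{k\to\infty}\E\int_s^{\tau_\theta}\w\varphi(y_k(t),t)\,dt\le\E V(a,s)+\e(\theta).
\end{equation}

The laws of $y_k$ on $C([s,T];\R^n)$ are tight. Take the limit $\w\P$ of Lemma \ref{lemJM}, let $y$ be the canonical process, and put $\GG_t=\F_t\vee\sigma(y(r),\,r\le t)$. The estimate
\[
\E\int_s^T|g(y_k(t),t)|\,dt\le C\|g\|_{n+1,\R^n}
\]
passes to the limit for bounded $g$ that are continuous in $x$, and then extends to all measurable $g$.

Consequently, in applying Lemma \ref{lemJM} we may pass from integrals of $g_k(y_k(t),t)$ to integrals of $g(y(t),t)$ whenever $g_k\to g$ boundedly and locally in measure. To see this, replace $g_k$ and $g$ with a fixed mollification of $g$. The errors are controlled by the last estimate and tightness.

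It follows that, for $\phi\in C_c^\infty(\R^n)$, the process
\[
\phi(y(t))-\int_s^t\w A\phi(y(r),r)\,dr
\]
is a $\bar\GG_t$-martingale under $\w\P$. Hence $\int(2\w b)^{-1/2}(dy-\w f\,dt)$ is a $\bar\GG_t$-Wiener process, and $y$ solves (\ref{Ito}) with $u(t)=\w u(y(t),t)$.

Let $\xi$ be bounded and $\F_T$-measurable, and let $\Psi$ be a bounded continuous functional of the path on $[s,t]$. The identity
\[
\E[\xi\Psi(y_k)]=\E[\E\{\xi|\F_t\}\Psi(y_k)]
\]
passes to the limit and gives (\ref{nonant}). The joint law of $(\omega,y(s))$ is unchanged. Thus $(y,u)$ is an admissible system with the required initial state.

The function $\theta\mapsto\tau_\theta(y)$ is monotone. At each of its continuity points $\theta$, the functional $\tau_\theta$ is continuous at the path $y$. So $\tau_\theta$ is $\w\P$-a.s.\ continuous for all but countably many $\theta$. We pass to the limit in (\ref{upper}) for such $\theta$, and then let $\theta\to0$. This gives $\w\E F(y,u)\le\w\E V(a,s)$. Together with (i), it proves that $F(y,u)=V(a,s)$ a.s.

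\medskip
{\em Uniqueness.} Let $V$ be a regular solution and $V'$ any solution. For $x\in D$ and $s<T$, take the system given by (ii) for $V$, with $a=x$. By (i) for $V'$,
\[
V'(x,s)\le F(y,u)=V(x,s)\quad\hbox{a.s.}
\]
If $V'$ is regular too, the reverse inequality also holds. This completes the proofs of Theorems \ref{Th1} and \ref{Th2}. $\Box$

\section{Discussion and further research}\label{SecD}
The estimates use the random inputs only through the averaging relation (\ref{jump}). This is why their constants are the same for all filtrations, however often and however abruptly new information arrives. In particular, the reduction of the state space observed by Dokuchaev (2019) remains available for every ellipticity ratio.

Our argument gives an exponent $p>2$ that may be close to $2$, and we do not determine the best one. The Lipschitz continuity of $b$ is used in Step 3 of Proposition \ref{pOne}, in the first order estimates, and in Proposition \ref{pComm}. It would be natural to try to weaken it. Another question is whether every weak solution of the closed-loop equation is optimal.

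Finally, if the data depend on the driving Brownian motion, the HJB equation contains the gradient of the martingale integrand. That case is not covered here, and with measurable costs it would require an additional argument.

\end{document}
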